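# Learning Foraging Thresholds When the Prey Supply Fluctuates

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Goldberg, Hart and Wilson proved that a lizard following Roughgarden's learning rule finds the optimal foraging threshold when prey land at a constant rate. We ask whether the same supply, delivered on some other schedule, could feed the lizard better. We consider Poisson arrivals that are uniform over the ground, with any time-varying rate that does not react to the lizard and has infinite total. The answer is no. Asymptotically, the lizard's catch is at most the optimal catch for a constant supply equal to the average so far. If this average has a positive finite limit, the threshold converges to the corresponding optimum if and only if the supply is asymptotically constant in a weak sense. The conclusion depends on the geometry: if prey density grows as the square of the distance from the perch, a small periodic fluctuation lets the lizard beat the constant-supply optimum.

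## 1. Introduction

In Roughgarden's model [11], an anole watches the ground from a perch and runs after every prey that lands within a threshold distance. It misses whatever lands while it is away. Roughgarden proposed that the lizard sets its threshold by chasing exactly those prey that would lower its average time per capture. Goldberg, Hart and Wilson [4] proved that this threshold converges with probability one to the optimal value $X^*$.

Their prey land at a constant rate, whereas insects have daily cycles and come in swarms. Slow variation should hurt the lizard, since its intake is a concave function of the supply. Variation on the time scale of a chase is another matter. A well-timed supply might deliver prey when the lizard is likely to be at its perch and withhold them when it is likely to be running. Can any schedule improve on the constant one?

We prove three results.

* **No schedule helps** (Theorem 1). Suppose that prey are uniform over the ground, and that the supply does not react to the lizard and has infinite total. Then the threshold at time $t$ is almost surely at least $1-o(1)$ times the optimal threshold for the average supply up to time $t$. The threshold is proportional to the time spent per capture, so this bounds the catch from above. The supply need not be periodic, stationary or bounded.
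* **The environments in which the lizard learns $X^*$ can be described exactly** (Theorem 2). Among such supplies with a positive finite long-run mean, they are the *steady* ones defined in Section 2. In particular, every nonconstant periodic supply costs the lizard a positive fraction of its catch.
* **The distribution of prey on the ground matters** (Theorem 3). If their density grows as the square of the distance from the perch, there is a sinusoidal supply under which the lizard does strictly better than the constant-supply optimum.

McNamara [7] studied a related rule for general Markov renewal processes. Neely [8] and Boursier, Garrec, Perchet and Scarsini [1] obtained convergence rates for related algorithms. In these results the opportunities have a law that does not change with time.

The closest work on our question is in queueing theory, since a lizard with a fixed threshold is a single server with no waiting room. Ross [10] conjectured that fluctuations in a Poisson arrival rate increase both delays and losses. Rolski [9] proved the statement about delays. Fond and Ross [3] proved the statement about losses for a single exponential server with a two-state Markov arrival rate, but Heyman [5] showed that it is false in general. Deger et al. [2] describe how periodic input can resonate with a dead time and raise the mean output. For the ribosome flow model, a system of ordinary differential equations, Massas and Margaliot [6] recently proved that periodic rates never raise the throughput, and they identified the equality case.

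These results do not decide the lizard's case. In fact, Ross's loss inequality is false for the lizard's chase times in light traffic. Our main step is to prove it at the load that the learning rule selects, for fluctuations of any amplitude. It then follows at all higher loads (Corollary 1).

## 2. Formulation of the Model

We measure the distance to a point by the time needed to run there and back. The *supply* is a locally integrable function $a(t)\ge 0$. Prey land according to a Poisson process, and those within distance $s$ land at rate $3a(t)s^2$. (In the notation of [4], $a=\alpha v^2/12$.) We assume throughout that
$$A(t)=\int_0^t a(u)\,du\longrightarrow\infty .$$
A random supply that is chosen before the process starts is covered by conditioning on it.

The lizard starts at its perch at some positive time, with one capture to its credit. Let $n_t$ count its captures, each recorded on its return to the perch. Roughgarden's rule is to use the threshold
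$$X_t=t/n_t .$$
A prey is lost if it lands beyond the threshold or during a chase. Otherwise it is caught.

For a constant supply $a$ and a fixed threshold $s$, the mean time per capture is $1/(3as^2)+2s/3$. Both the minimizer and the minimum equal
$$X^*(a)=a^{-1/3}.$$

Let $T_n$ be the time at which $n_t$ reaches $n$. Let $E_n$ be the integral of $3a(t)X_t^2$ over the wait that begins at $T_n$. Let $V_n$ be the length of the ensuing chase divided by the threshold at its start. Every wait ends, because $A(t)\to\infty$. By the strong Markov property, all the $E_n$ and $V_n$ are independent. Each $E_n$ is exponential with mean 1, and each $V_n$ has density $2s$ on $[0,1]$.

When $A(t)/t\to\bar a\in(0,\infty)$, we measure the fluctuation on the time scale $h>0$ by
$$U_h(T)=\frac1T\int_0^T\bigl|A(t+h)-A(t)-\bar a h\bigr|\,dt .$$
The supply is *steady* if $U_h(T)\to0$ for every $h>0$. Constant supplies are steady, and so is $1+\cos(t^2)$. A periodic supply that is not almost everywhere constant has $\lim_T U_h(T)>0$ for some $h$.

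We will compare the learner with a *fixed lizard*, whose threshold is always 1. Suppose that prey land within this threshold at rate $\lambda(t)$. Let $p(t)$ be the probability that the fixed lizard is at its perch. It starts chases at mean rate $r=\lambda p$, and a chase outlasts time $s\le 1$ with probability $1-s^2$. This gives the standard equation (see [2])
$$p(t)=1-\int_0^1(1-s^2)\,r(t-s)\,ds. \tag{1}$$

## 3. Overview

The proof in [4] uses a potential that measures the distance to $X^*$. Here there need not be a limiting threshold, and we use instead
$$\Phi(t)=n_t^3/t^2=t/X_t^3 .$$
This is the total supply that an optimal forager would need in order to catch $n_t$ prey by time $t$, if the supply were constant. We show that $\Phi$ asymptotically grows no faster than $A$.

Over a short period the learner behaves like a fixed lizard, with the current threshold as the unit of time. In this unit, $\Phi$ grows at mean rate about $X_t^{-2}(3r-2)$, while $A$ grows at rate $X_t^{-2}\lambda/3$. We therefore need $\lambda\ge 9r-6$ on average. Equality holds at $\lambda=3$, $r=1$, $p=1/3$. This is the two-to-one ratio of running to waiting that [4] attributes to Littlestone.

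Lemma 3 proves the required inequality, with a remainder that measures how far $p$ is from $1/3$. It rests on a Fourier estimate (Lemma 1) and on the positivity of a certain average (Lemma 2). The function averaged in Lemma 2 can be negative just after a burst of prey. We show that each negative value is paid for by the value one fifth of a time unit later.

Lemma 4 adapts Lemma 3 to a finite time window, and Lemma 5 compares the fixed lizard with the learner. Theorem 1 follows by a martingale argument. The remainder in Lemma 3 gives the necessity of steadiness in Theorem 2. Theorem 3 uses a second-order expansion at a resonant frequency. Shmalo [12] used a comparable device in light traffic against another conjecture of Ross.

## 4. Technical Results

In Lemmas 1–3, $r\ge0$ is any locally integrable periodic function for which the function $p$ defined by (1) is positive. We write $\langle\cdot\rangle$ for the average over a period. Define
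$$q(t)=\int_0^1 2s\,r(t-s)\,ds,\qquad m(t)=\int_0^1 r(t-s)\,ds,\qquad z(t)=\int_0^1 s(1-s)\,r(t-s)\,ds .$$
These functions and $p$ are absolutely continuous, and
$$p'=q-r,\qquad z'=m-q,\qquad 1-p=m-q/2+z .$$
Subtract the values that they take when $r\equiv1$, setting
$$x=p-\tfrac13,\qquad y=q-1,\qquad \mu=m-1,\qquad \zeta=z-\tfrac16 .$$
Then
$$y=2(x+\mu+\zeta),\qquad -2x=\zeta'+2\zeta+\mu. \tag{2}$$

**Lemma 1:** We have $\langle y^2\rangle\le49\langle x^2\rangle$ and
$$-\langle xy\rangle\ \ge\ \bigl\langle(\mu+\tfrac32\zeta)^2\bigr\rangle-\bigl(2+\tfrac1{36}\bigr)\langle x^2\rangle .$$

**Proof:** At angular frequency $2\phi$, the Fourier coefficients of $\mu$ and $\zeta$ are those of $r-1$ multiplied respectively by
$$e^{-i\phi}\,\frac{\sin\phi}{\phi}\qquad\text{and}\qquad e^{-i\phi}\,\frac{\sin\phi-\phi\cos\phi}{2\phi^3},$$
with limiting values at $\phi=0$. Both multipliers are real multiples of $e^{-i\phi}$, so $\langle\zeta'\mu\rangle=0$. Also $\langle\zeta'\zeta\rangle=0$. Hence (2) gives
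$$4\langle x^2\rangle=\langle\zeta'^2\rangle+\langle(2\zeta+\mu)^2\rangle. \tag{3}$$

We claim that the right side is at least $36\langle\zeta^2\rangle$, and check this one frequency at a time. For $|\phi|\ge3$ the first term suffices. For $|\phi|<3$, put $v=\phi^2/9$. Since
$$1-\phi\cot\phi=\sum_{k\ge1}\frac{2\phi^2}{k^2\pi^2-\phi^2}\le\frac{\phi^2/3}{1-v},$$
the ratio $\Gamma=2\phi^2/(1-\phi\cot\phi)$ of the two multipliers is at least $6(1-v)$. Therefore
$$4\phi^2+(2+\Gamma)^2\ \ge\ 36v+(8-6v)^2=39+(6v-5)^2 .$$
This proves the claim, so $\langle\zeta^2\rangle\le\langle x^2\rangle/9$.

Now $y=2x+2(2\zeta+\mu)-2\zeta$. By (3) and the triangle inequality, the $L^2$ norm of $y$ is at most $2+4+\frac23<7$ times that of $x$. Finally, by (2),
$$-\langle xy\rangle=-2\langle x^2\rangle+\langle(2\zeta+\mu)(\zeta+\mu)\rangle=-2\langle x^2\rangle+\bigl\langle(\mu+\tfrac32\zeta)^2\bigr\rangle-\tfrac14\langle\zeta^2\rangle ,$$
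and the lemma follows. ∎

**Lemma 2:** Let
$$F=\bigl(\mu+\tfrac32\zeta\bigr)^2+\Bigl(\frac qp-\frac{61}{30}\Bigr)x^2 .$$
If $F(t)<0$, then $F(t+\frac15)\ge-F(t)$. Consequently $\langle F\rangle\ge0$.

**Proof:** Put $\sigma=1-q/(2p)\le1$ and $B=\frac14+\sigma p-\frac z2$. By (2),
$$F=B^2-\bigl(2\sigma+\tfrac1{30}\bigr)x^2 .$$
Since $s(1-s)$ is at most $(1-s^2)/2$ and at most $s$, we have
$$z\le(1-p)/2,\qquad z\le q/2=(1-\sigma)p. \tag{4}$$
We first find where $F$ can be negative.

*Case 1: $\sigma\le-1/60$.* Both terms of $F$ are nonnegative.

*Case 2: $\sigma>-1/60$ and $p\ge1/5$.* Since $p\le1$, we have $|x|\le2p/3$. By (4), $B\ge p(\sigma+\frac14)>0$. Thus
$$F/p^2\ \ge\ \bigl(\sigma+\tfrac14\bigr)^2-\tfrac49\bigl(2\sigma+\tfrac1{30}\bigr)=\bigl(\sigma-\tfrac7{36}\bigr)^2+\tfrac2{81}-\tfrac2{135}>0 .$$

*Case 3: $\sigma>-1/60$ and $p<1/5$.* By (4), $B\ge\frac14+p(3\sigma-1)/2$. Using $B^2\ge B/2-1/16$, we get
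$$F\ \ge\ G(\sigma):=\tfrac1{16}+\tfrac14p(3\sigma-1)-\bigl(2\sigma+\tfrac1{30}\bigr)\bigl(\tfrac13-p\bigr)^2 .$$
The function $G$ is affine in $\sigma$. On $[-\frac1{60},0]$ it is at least $\frac1{16}-\frac{21}{400}-\frac1{270}>0$. As a function of $p\in[0,\frac15]$, the value $G(1)$ is increasing and concave. It exceeds $-\frac16$ at $p=0$ and is positive at $p=\frac1{10}$.

Suppose from now on that $F(t)<0$. The three cases show that $\sigma>0$ and $p<\frac1{10}$ at time $t$. Put $\delta=1-10p$. Then $G(1)\ge-\delta/6$ and $G(0)\ge\frac1{16}-\frac1{40}-\frac1{270}>\frac1{30}$, so
$$0<-6F(t)\le\sigma\delta-(1-\sigma)/5 .$$
In particular, $\sigma>\sigma_0:=1/(1+5\delta)$.

Let $P=p+q/4=p(3-\sigma)/2$, evaluated at time $t$. For $\sigma\in[\sigma_0,1]$ we have
$$\sigma\delta-(1-\sigma)/5\ \le\ 1-9P .$$
Indeed, both sides are affine in $\sigma$. At $\sigma=1$ the inequality reads $1-10p\le1-9p$. At $\sigma_0$ the left side is zero and the right side is $(2-17\delta+135\delta^2)/(20+100\delta)>0$. Writing $w=(1+24P)/25$, we conclude that
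$$0<-F(t)\le\frac{1-9P}6=\frac{11-75w}{48},\qquad\text{and so}\quad w<\frac{11}{75}. \tag{5}$$

We now turn to time $t+\frac15$. Observe that
$$1-P=\int_0^1\bigl(1-s^2-\tfrac s2\bigr)\,r(t-s)\,ds .$$
For $0\le s\le1$,
$$\bigl(1-(s+\tfrac15)^2\bigr)_+\ge\tfrac{24}{25}\bigl(1-s^2-\tfrac s2\bigr),\qquad 2\bigl(s+\tfrac15\bigr)\mathbf 1_{\{s\le4/5\}}\ge\tfrac25\bigl(1-s^2-\tfrac s2\bigr).$$
Integrate these inequalities against $r(t-s)$. The values of $r$ on $(t,t+\frac15]$ can only lower $p(t+\frac15)$ and raise $q(t+\frac15)$. Hence
$$p(t+\tfrac15)\le w,\qquad q(t+\tfrac15)\ge\tfrac25(1-P)=\tfrac5{12}(1-w).$$
At time $t+\frac15$ we therefore have $q-\frac{61}{30}p\ge(25-147w)/60>0$. The function $(\frac13-p)^2/p$ decreases on $(0,\frac13]$, and $1/w\ge16-64w$, so at that time $x^2/p\ge(10-55w)/9$. Together with (5), this gives
$$F(t+\tfrac15)+F(t)\ \ge\ \frac{(25-147w)(10-55w)}{540}-\frac{11-75w}{48}=\frac{101-1601w+6468w^2}{432}.$$
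The last expression is positive, because $1601^2=2563201<2613072=4\cdot101\cdot6468$.

Thus the negative part of $F$ is bounded by a translate of its positive part, and $\langle F\rangle\ge0$. ∎

**Lemma 3:** $\ \langle r/p\rangle\ \ge\ 9\langle r\rangle-6+\frac1{20}\langle x^2\rangle$.

**Proof:** Since $(q-r)/p=(\log p)'$, we have $\langle r/p\rangle=\langle q/p\rangle$. Multiply the identity $1/p=3-9x+9x^2/p$ by $q=1+y$ and average. As $\langle q\rangle=\langle r\rangle$ and $\langle x\rangle=\frac23(1-\langle r\rangle)$, we obtain
$$\langle r/p\rangle=9\langle r\rangle-6+9\langle qx^2/p-xy\rangle .$$
By Lemma 1, the last average is at least $\langle F\rangle+(\frac1{30}-\frac1{36})\langle x^2\rangle$. Now apply Lemma 2. ∎

**Lemma 4:** Let $K\ge1$, and let $\lambda\ge0$ be integrable on $[0,K]$ with integral $\Lambda$. Start a fixed lizard at its perch at time 0, and let $R$ be the expected number of chases that it begins in $[0,K]$. Put
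$$D=\Lambda-9R+6(K+1).$$
Then $R\le\Lambda$ and $D\ge0$. Moreover, there is an absolute constant $C$ such that, for $0<h\le K$,
$$\int_0^{K-h}\Bigl(3h-\int_t^{t+h}\lambda\Bigr)_+dt\ \le\ C(1+h)\sqrt{KD}. \tag{6}$$

**Proof:** Set $\lambda=0$ on $(K,K+1]$. The lizard is then at its perch at time $K+1$, so the extensions of $p$ and $r=\lambda p$ with period $K+1$ satisfy (1). We have $e^{-\Lambda}\le p\le1$. Thus $R\le\Lambda$, and Lemma 3 gives
$$\int_0^{K+1}x^2\le20D. \tag{7}$$

From $\lambda=(q-p')/p$ we get
$$3h-\int_t^{t+h}\lambda=\int_t^{t+h}\Bigl(3-\frac qp\Bigr)+\log\frac{p(t+h)}{p(t)} .$$
The integrand on the right is at most $18(|x|+|y|)$. Indeed, when $p\ge\frac16$ we use $3-q/p=(3x-y)/p$, and when $p<\frac16$ we use $3\le18|x|$. If $p(t)\ge\frac16$, the logarithm is at most $6|x(t)|+6|x(t+h)|$. If $p(t)<\frac16$, the whole left side is at most $3h\le18h|x(t)|$.

The left side of (6) is therefore at most an absolute constant times $(1+h)\int_0^{K+1}(|x|+|y|)$. The Cauchy–Schwarz inequality, Lemma 1 and (7) complete the proof. ∎

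Before returning to the learner, we record what Lemma 3 says about Ross's conjecture.

**Corollary 1:** Consider a single-server loss system with service density $2s$ on $[0,1]$. Suppose that its Poisson arrival rate $\lambda(t)$ has a finite long-run mean $\bar\lambda\ge3$. Then its expected throughput is asymptotically at most the constant-rate value $\bar\lambda/(1+2\bar\lambda/3)$. The same assertion is false for $\bar\lambda=1$.

**Proof:** Use the periodic extension in Lemma 4, and let $\rho=\langle r\rangle$. Suppose that $\rho>1$, and put $c=1-1/\rho$. Equation (1) associates $p_1=c+p/\rho$ with $r/\rho$. Under the probability measure on a period with density proportional to $r$, Lemma 3 says that $u=1/p_1$ has mean at least 3. Under the same measure, $u/(1-cu)$ has mean $\langle\lambda\rangle$. This function of $u$ is increasing and convex on $[0,1/c)$, so Jensen's inequality gives $\langle\lambda\rangle\ge3/(1-3c)$, with $3c<1$. Thus, whatever the value of $\rho$,
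$$\rho\le\max\Bigl\{1,\ \frac{\langle\lambda\rangle}{1+2\langle\lambda\rangle/3}\Bigr\}.$$
Letting $K\to\infty$ proves the first assertion.

For the second, put mass 1 in each interval $[k,k+\delta]$, $k=0,1,\dots$. The server is free at each integer time with probability at least $1-2\delta$. Its throughput is therefore at least $(1-2\delta)(1-e^{-1})$, which exceeds $3/5$ for small $\delta$. ∎

We now divide the learner's life into blocks. Fix an integer $K\ge14$, and let $S_0$ be the starting time. Given $S_j$, put $\nu_j=n_{S_j}$ and $Y_j=X_{S_j}$, and call $[S_j,S_j+KY_j]$ the $j$th *window*. Let $S_{j+1}$ be the first time after this window at which the lizard returns from a chase. Let $N_j=\nu_{j+1}-\nu_j$. Since $N_j\ge1$, we have $\nu_j\ge j+1$. We write $\mathrm E_j$ for expectation given the history up to $S_j$.

Measure time and distance in units of $Y_j$. A lizard that kept the threshold $Y_j$ throughout the window would then be a fixed lizard with
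$$\lambda_j(u)=3Y_j^3\,a(S_j+Y_ju),\qquad 0\le u\le K .$$
Let $\Lambda_j$, $R_j$ and $D_j$ be its quantities from Lemma 4. They are determined at time $S_j$, and
$$\Lambda_j\le3Y_j^2\bigl(A(S_{j+1})-A(S_j)\bigr). \tag{8}$$

**Lemma 5:** For every $k$, the moment $\mathrm E_j[N_j^k]$ is bounded by a constant depending only on $K$ and $k$. There is a constant $j_0=j_0(K)$ such that $|\mathrm E_j[N_j]-R_j|\le2$ for $j\ge j_0$.

**Proof:** Let $M$ and $M^0$ count the chases begun in the window by the learner and by the fixed lizard. Then $M\le N_j\le M+1$.

The learner begins the $i$th chase of the block with threshold at least $S_j/(\nu_j+i-1)\ge Y_j/i$. Renumber the $V_i$ from the start of the block. Then $M>l$ implies $\sum_{i\le l}V_i/i\le K$. For any $\gamma>0$, this has probability at most
$$e^{\gamma K}\prod_{i\le l}\mathrm E\bigl[e^{-\gamma V_i/i}\bigr]\le\exp\Bigl(\gamma K+\sum_{i\le l}\Bigl(-\frac{2\gamma}{3i}+\frac{\gamma^2}{2i^2}\Bigr)\Bigr)=O(l^{-2\gamma/3}).$$
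This bounds all moments of $M$, and the same argument applies to $M^0$.

Run both lizards on the same prey. Within the window, and until $l$ chases have begun, both thresholds lie between $Y^-=Y_j\nu_j/(\nu_j+l)$ and $Y^+=Y_j(1+K/\nu_j)$. Whenever the lizards begin a wait together, consider the next prey to land within $Y^+$. With probability $(Y^-/Y^+)^2$ it lands within $Y^-$, and then both chase it, provided that the window is still open. Hence
$$|\mathrm E_j[M]-R_j|\le l^2\bigl(1-(Y^-/Y^+)^2\bigr)+\mathrm E_j\bigl[(M-l)_++(M^0-l)_+\bigr].$$
Choose $l$ to make the second term at most $\frac12$, and then $j_0$ to make the first at most $\frac12$. ∎

By Lemma 5 and the Borel–Cantelli lemma, almost surely $N_j\le j^{1/3}$ for all large $j$. Consequently $\nu_{j+1}/\nu_j\to1$, and
$$\Phi(t)\le(1+o(1))\,\Phi(S_j)\qquad\text{for }S_j\le t\le S_{j+1}. \tag{9}$$

**Theorem 1:** For every supply with $A(t)\to\infty$, with probability one,
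$$\liminf_{t\to\infty}\frac{X_t}{X^*(A(t)/t)}\ge1 .$$
Equivalently, $n_t\le(1+o(1))\,t^{2/3}A(t)^{1/3}$.

**Proof:** We have $S_{j+1}\ge S_j(1+K/\nu_j)$ and $\Phi(S_j)=\nu_jY_j^{-2}$. Therefore
$$\Phi(S_{j+1})\le\Phi(S_j)\Bigl(1+\frac{N_j}{\nu_j}\Bigr)^3\Bigl(1+\frac K{\nu_j}\Bigr)^{-2}\le\Phi(S_j)+Y_j^{-2}Z_j,$$
where
$$Z_j=3N_j-2K+(3K^2+4N_j^3)/\nu_j .$$
By Lemma 5, $Z_j$ has bounded conditional variance, and $\mathrm E_j[Z_j]\le3R_j-2K+7$ for large $j$.

If $\Lambda_j\ge K/2$, then $D_j\ge0$ shows that this bound is at most $\Lambda_j/3+9\le(1+54/K)\Lambda_j/3$. If $\Lambda_j<K/2$, then $R_j\le\Lambda_j$ shows that it is at most $7-K/2\le0$. In both cases, by (8),
$$Y_j^{-2}\,\mathrm E_j[Z_j]\le(1+54/K)\bigl(A(S_{j+1})-A(S_j)\bigr).$$

Let $\xi_j=Z_j-\mathrm E_j[Z_j]$ and $b_j=A(S_j)+\max_{i\le j}\Phi(S_i)$. The sequence $b_j$ increases to infinity, and $Y_j^{-2}/b_j\le1/(j+1)$. By the martingale facts in the appendix, $\sum_jY_j^{-2}\xi_j/b_j$ converges, and so $\sum_{i<j}Y_i^{-2}\xi_i=o(b_j)$. Thus, uniformly in $i\le j$,
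$$\Phi(S_j)-\Phi(S_i)\le(1+54/K)\bigl(A(S_j)-A(S_i)\bigr)+o(b_j). \tag{10}$$
Taking $i=0$ and maximizing over the indices up to $j$ gives $b_j\le(2+54/K)A(S_j)+o(b_j)$. The error term in (10) is therefore $o(A(S_j))$.

By (9) and (10), $\limsup\Phi(t)/A(t)\le1+54/K$ almost surely. Let $K\to\infty$. ∎

**Theorem 2:** Suppose that $A(t)/t\to\bar a\in(0,\infty)$, and let $X^*=X^*(\bar a)$. The following hold with probability one.

(a) If the supply is steady, then $X_t\to X^*$.

(b) If the supply is not steady, then $\limsup X_t>X^*$.

(c) If $\liminf_TU_h(T)>0$ for some $h$, then $\liminf X_t>X^*$.

**Proof:** By changing the common unit of time and distance, we may take $\bar a=1$. Theorem 1 gives $\liminf X_t\ge1$.

*Part (a).* Fix small $\eta,h>0$, and divide time into cells $[kh,(k+1)h]$. Call a cell *poor* if the integral of $a$ over it is less than $(1-2\eta)h$. Put $g=(1-\eta)h$. For $t$ in the first $\eta h$ units of a poor cell, $A(t+g)-A(t)\le g-\eta h$. Since $U_g(T)\to0$, the poor cells occupy time $o(T)$ in $[0,T]$.

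Eventually $X_t\ge1-\eta$. The wait that begins at $T_n$ then spends at most $E_n/(3(1-2\eta)^3)$ in complete cells that are not poor, and at most $2h$ in incomplete cells. By the strong law, and since $\eta$ and $h$ are arbitrary, the total waiting time before $T_n$ is at most $(\frac13+o(1))n+o(T_n)$.

Write $\theta_n=T_n/n$. The chase that ends at $T_{i+1}$ lasts at most $V_iT_{i+1}/i$. Adding the waits and the chases, we get
$$(1-o(1))\,\theta_n\le\frac13+o(1)+\frac1n\sum_{i<n}\Bigl(1+\frac1i\Bigr)V_i\,\theta_{i+1}.$$
Here $\frac1n\sum_{i<n}(1+1/i)V_i\to\frac23$. Applying the inequality at the indices where $\theta_n$ reaches a new maximum shows that $\theta_n$ is bounded. It then gives $\limsup\theta_n\le\frac13+\frac23\limsup\theta_n$, so $\limsup\theta_n\le1$. Since $X_t\le T_{n+1}/n$ on $[T_n,T_{n+1})$, part (a) follows.

*Parts (b) and (c).* It suffices to prove that the following holds almost surely: along any sequence of times $T\to\infty$ on which $X_T\to1$, we have $U_h(T)\to0$ for every $h$. The only null sets that we discard belong to the countably many values of $K$. They do not depend on the sequence or on $h$.

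Fix such a sequence and fix $h$. Take a small $\eta>0$ and an integer $K\ge\max(108/\eta^2,\,h/\eta)$. The implied constants below depend only on $h$, and the estimates hold for large $T$ in the sequence. Define $J$ by $S_J\le T<S_{J+1}$, and let $I$ be the first index with $S_I\ge\eta T$.

Since $\Phi(T)\sim T$, inequalities (9) and (10) give
$$\Phi(S_j)\ge S_j-54T/K-o(T)\qquad\text{uniformly in }j\le J .$$
For $I\le j\le J$, this implies $Y_j^{-3}=\Phi(S_j)/S_j\ge1-\eta$. Together with Theorem 1, it yields
$$1-\eta\le Y_j\le1+\eta\qquad(I\le j\le J).$$

The following sums run over $I\le j<J$. The windows are disjoint subsets of $[0,T]$, so, using (8),
$$(K+1)(J-I)\le(1+O(\eta))T,\qquad\sum\Lambda_j\le(3+O(\eta))T .$$
Also $\nu_J\sim T$, and $\nu_I\sim\nu_{I-1}\le(1+o(1))\eta T$. Lemma 5 and the martingale strong law give
$$\sum R_j\ \ge\ \nu_J-\nu_I-2(J-I)-o(T)\ \ge\ (1-O(\eta))T .$$
Substitute these three estimates into
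$$0\le\sum D_j=\sum\Lambda_j-9\sum R_j+6(K+1)(J-I).$$
We find that
$$\sum D_j=O(\eta T),\qquad K(J-I)\ge(1-O(\eta))T. \tag{11}$$
In particular, these windows cover all but $O(\eta T)$ of $[0,T]$. This remains true when the last $h$ units of each are removed.

Put $h'=h/(1+\eta)$. For $t=S_j+Y_ju$ with $0\le u\le K-h'$, we have $Y_jh'\le h$, and hence
$$\bigl(h-A(t+h)+A(t)\bigr)_+\le3\eta h+\frac1{3Y_j^2}\Bigl(3h'-\int_u^{u+h'}\lambda_j\Bigr)_+ .$$
At the uncovered times the left side is at most $h$. By (6), (11) and the Cauchy–Schwarz inequality,
$$\int_0^T\bigl(h-A(t+h)+A(t)\bigr)_+dt=O\Bigl(\eta T+\sum\sqrt{KD_j}\Bigr)=O(\sqrt\eta\,T).$$
Finally, $A(t)\sim t$ implies $\int_0^T(A(t+h)-A(t)-h)\,dt=o(T)$. The positive and negative parts of this integrand thus have the same integral up to $o(T)$, and $U_h(T)=O(\sqrt\eta)$. Since $\eta$ is arbitrary, the proof is complete. ∎

For the last theorem we change the model, so that prey within distance $s$ land at rate $5a(t)s^4$. Their density on the ground is then proportional to the squared distance from the perch. When $a\equiv1$, the mean time per capture at threshold $s$ is $1/(5s^4)+4s/5$. Its minimum is 1, attained at $s=1$.

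**Theorem 3:** In this modified model, let $a(t)=1+\varepsilon\cos7t$. For every sufficiently small $\varepsilon>0$, with probability one, $\limsup X_t<1$. Equivalently, $\liminf n_t/t>1$.

**Proof:** The variables $V_n$ now have density $4s^3$, and $E_n$ is defined with the new rate. Lemma 5 holds with the same proof, using $(Y^-/Y^+)^4$ in the coupling. In a window with $Y_j=Y$, the fixed lizard has
$$\lambda(u)=\lambda_0\bigl(1+\varepsilon c(u)\bigr),\qquad\lambda_0=5Y^5,\qquad c(u)=\cos(7Yu+\psi),$$
for some phase $\psi$. We take $\varepsilon\le\frac12$.

*Step 1: For small $\varepsilon$, there are $\delta\in(0,\frac12)$ and $K$ such that $R\ge K+19$ for all $Y\ge1-\delta$ and all $\psi$.*

First let $\frac12\le Y\le2$. Put $\kappa(s)=1-s^4$ on $[0,1]$, and
$$f(\omega)=\int_0^14s^3e^{-i\omega s}ds,\qquad H(\omega)=\int_0^1\kappa(s)e^{-i\omega s}ds=\frac{1-f(\omega)}{i\omega}.$$
We seek a solution of $p=1-\kappa*(\lambda p)$ with the period of $c$. On continuous functions of this period, the operator $g\mapsto g+\lambda_0\kappa*g$ is a compact perturbation of the identity. Its Fourier multipliers do not vanish, since $H(0)=\frac45$ and since $i\omega+\lambda_0(1-f(\omega))$ has positive real part for $\omega\ne0$. So it is invertible. Once the period is rescaled to $2\pi$, the operator is norm-continuous in $Y$, so its inverse is uniformly bounded.

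For small $\varepsilon$, a Neumann series therefore gives a positive solution
$$p(u)=p_0-\varepsilon\lambda_0p_0\,\mathrm{Re}\,\frac{e^{i(7Yu+\psi)}}{\lambda_0+1/H(7Y)}+O(\varepsilon^2),\qquad p_0=\frac1{1+4\lambda_0/5},$$
uniformly in $Y$ and $\psi$. Let $\rho=\langle\lambda p\rangle$. Since $\langle p\rangle=1-\frac45\rho$,
$$\rho=\lambda_0p_0\bigl(1+\varepsilon\langle cp\rangle\bigr)=\frac{5Y^5}{1+4Y^5}-\frac{\varepsilon^2\lambda_0^2p_0^2}2\,\mathrm{Re}\,\frac1{\lambda_0+1/H(7Y)}+O(\varepsilon^3).$$
The first term increases strictly with $Y$ and equals 1 at $Y=1$. The appendix shows that $\mathrm{Re}(1/H(7))<-5$, so the coefficient of $\varepsilon^2$ is positive near $Y=1$. Hence, for each small $\varepsilon$, there is a $\delta\in(0,\frac12)$ such that $\rho\ge1+\delta$ for $1-\delta\le Y\le2$.

This periodic solution describes a fixed lizard with a random initial state. It is at its perch with probability $p(0)$, and otherwise in a chase whose age $s$ has density $\kappa(s)\lambda(-s)p(-s)$. Run it on the same prey as a lizard that starts at the perch. The two agree forever after the first unit of time in which no prey lands within the threshold. Since $\lambda$ is bounded, the expected number of such prey before then is bounded. Thus $R\ge(1+\delta)K-O(1)$, uniformly for $1-\delta\le Y\le2$.

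If $Y>2$, then $\lambda\ge80$. A wait and a chase together have conditional mean length at most $\frac1{80}+\frac45=\frac{13}{16}$, and optional stopping gives $R\ge\frac{16}{13}K-1$. Taking $K$ large completes Step 1.

*Step 2: Whenever $Y_j\ge1-\delta$, the threshold drifts down.*

Let $L_j=(S_{j+1}-S_j)/Y_j$. Let $W$ be the time, in units of $Y_j$, that the lizard spends waiting between the end of the window and $S_{j+1}$. If $M$ chases began in the window, the hazard during this wait is at least $\frac5{64}(1+M/\nu_j)^{-4}$ in the same units. Also
$$L_j\le K+W+1+(K+W)/\nu_j .$$
By Lemma 5, $L_j$ has bounded conditional second moment, and $\mathrm E_j[L_j]\le K+15$ for large $j$. Step 1 and Lemma 5 give $\mathrm E_j[N_j]\ge K+17$. Now
$$\log\frac{Y_{j+1}}{Y_j}=\log\Bigl(1+\frac{L_j}{\nu_j}\Bigr)-\log\Bigl(1+\frac{N_j}{\nu_j}\Bigr)\le\frac{Q_j}{\nu_j},\qquad Q_j=L_j-N_j+\frac{N_j^2}{\nu_j}.$$
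On the event $Y_j\ge1-\delta$, the variable $Q_j$ has bounded conditional variance, and $\mathrm E_j[Q_j]\le-1$ for large $j$.

The series $\sum_j\mathbf 1_{\{Y_j\ge1-\delta\}}(Q_j-\mathrm E_j[Q_j])/\nu_j$ converges almost surely. Moreover $\sum1/\nu_j=\infty$, since $\nu_j=O(j)$ by the martingale strong law. It follows that $Y_j<1-\delta$ infinitely often. It also follows that, in a run of indices with $Y_j\ge1-\delta$, the largest rise of $\log Y_j$ above its initial value tends to zero as the start of the run tends to infinity.

*Step 3: The rise during a single block is negligible.*

While the threshold is at least $\frac12$, prey land within it at rate at least $5/32$. Also, $\theta_{n+1}=T_{n+1}/(n+1)$ is at most the threshold at the start of the chase that ends at $T_{n+1}$. Hence
$$\theta_{n+1}\le\max(\theta_n,\tfrac12)+7E_n/n .$$
Almost surely $E_n=O(\log n)$, and $N_j\le j^{1/3}$ for large $j$. So $X_t\le(1+o(1))\max(Y_j,\frac12)$ on $[S_j,S_{j+1}]$. Together with Step 2, this gives $\limsup X_t\le1-\delta$. ∎

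## 5. Discussion

The convergence theorem of [4] is the equality case of an inequality that holds for every schedule of supply. For prey spread uniformly over the ground, the inequality gives a prediction with a definite sign. An observer who computes $X^*$ from the mean abundance of prey should find that an experienced lizard runs at least that far, and strictly farther if the abundance cycles.

The learning rule is essential to the argument. Corollary 1 shows that pulses can help a lizard whose threshold is fixed too low. Roughgarden's rule makes the longest chase equal to the average time per capture, which confines the comparison to the load at which Lemma 3 is tight. Theorem 3 shows that this feature of the rule is not enough for every distribution of distances.

We leave two questions open. The first is whether Theorem 1 has an analogue for a predator that hunts in three dimensions, where the number of prey within distance $s$ grows as $s^3$. This case lies between Theorems 1 and 3. The second is whether, in the plane, a fixed threshold chosen to suit the schedule can beat the constant-supply optimum. In the notation of Lemma 3, a negative answer amounts to the stronger inequality $\langle r/p\rangle\ge3\langle r\rangle^3$, of which we have proved the tangent-line form at $\langle r\rangle=1$.

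## Appendix

*Martingale facts.* Suppose that $\xi_j$ is determined at time $S_{j+1}$, that $\mathrm E_j[\xi_j]=0$, and that $\mathrm E_j[\xi_j^2]$ is bounded by a constant. If $c_j$ is determined at time $S_j$ and $|c_j|\le1/(j+1)$, then the partial sums of $\sum c_j\xi_j$ form an $L^2$-bounded martingale, so the series converges almost surely. Kronecker's lemma states that if $b_j$ increases to infinity and $\sum u_j/b_j$ converges, then $\sum_{i\le j}u_i=o(b_j)$. In particular $\sum_{i\le j}\xi_i=o(j)$, which is the martingale strong law used above.

*The value of $H(7)$.* Integration by parts gives
$$f(7)=4e^{-7i}\Bigl(\frac{141}{2401}+\frac{43}{343}\,i\Bigr)+\frac{24}{2401}.$$
Since $\cos7=0.75390\ldots$ and $\sin7=0.65698\ldots$, we have $0.516<\mathrm{Re}\,f(7)<0.517$ and $0.223<\mathrm{Im}\,f(7)<0.224$. Therefore
$$\mathrm{Re}\,\frac1{H(7)}=-\frac{7\,\mathrm{Im}\,f(7)}{|1-f(7)|^2}<-\frac{7\cdot0.223}{0.484^2+0.224^2}<-5.4 .$$
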